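\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}

\title{Sequential Mode Estimation from a Single Binomial Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the sequential mode estimator of Shah, Choudhury, Karamchandani and Gopalan, which samples until one empirical Bernstein interval lies above all the others. We give a short proof, from first principles, of their theorem on its correctness and query complexity. The algorithm is unchanged, and their constant $592/3$ improves to $180$. The proof invokes no concentration theorem. Differentiating a binomial tail shows that the intervals are valid, and a deterministic argument shows that a valid interval is also narrow. The same two steps give a bound in expectation and extend to pairwise queries and top-$m$ estimation.
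\end{abstract}

\section{Introduction}
Finding the most popular answer in a poll, or the largest cluster in a data set, amounts to finding the mode of a distribution from samples. In the sequential version of this task, a learner draws labels with unknown probabilities $p_1>p_2\ge\dots\ge p_k$. It must decide for itself when it has seen enough to name the mode with error probability at most $\delta$.

Shah et al.~\cite{shah} proposed keeping a confidence interval for every label and stopping once one interval lies above the rest. Their main result \cite[Theorems 1 and 2]{shah} states that, with probability at least $1-\delta$, this rule returns the mode after at most
\begin{equation}\label{eq:old}
\frac{592}{3}\,\frac{p_1}{(p_1-p_2)^2}\,
\log\left(\frac{592}{3}\sqrt{\frac{k}{\delta}}\,\frac{p_1}{(p_1-p_2)^2}\right)
\end{equation}
samples. Their proof imports two theorems of Maurer and Pontil \cite[Theorems 4 and 10]{mp}. The empirical Bernstein inequality shows that the intervals are valid, and a concentration inequality for the sample variance shows that they become narrow. These theorems rest in turn on Bennett's inequality, a fourth-moment lemma, and a concentration theorem for self-bounding functions.

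We show that none of these tools is needed. (a) We prove validity by differentiating the binomial tail in its parameter (Lemma~\ref{lem:valid}). (b) We obtain narrowness with no further probability. An interval that contains the true mass bounds its own centre, and hence its own width (Lemma~\ref{lem:sep}). Together these give \eqref{eq:old} for the same algorithm, with $180$ in place of both occurrences of $592/3$, and also a bound in expectation (Theorem~\ref{thm:main}). (c) We derive the upper bounds for pairwise queries and for top-$m$ estimation from the same two lemmas.

The whole proof of the main result is in Sections~\ref{sec:analysis} and~\ref{sec:upper}, apart from a check of constants in Appendix~\ref{app}.

\subsection{Related Work}
Later work on sequential mode estimation has analysed other procedures. Haddenhorst et al.~\cite{hbh} use the Dvoretzky--Kiefer--Wolfowitz inequality, and Ota et al.~\cite{ota} use e-processes to certify a prespecified label. Their bounds do not depend on $k$, but they scale as $(p_1-p_2)^{-2}$, without the factor $p_1$ in \eqref{eq:old}. Arnal et al.~\cite{acp} study elimination algorithms under set-membership queries. Jain et al.~\cite{jain} give an asymptotically optimal rule based on prior-posterior-ratio martingales, with a finite-sample bound that improves on \eqref{eq:old} by a constant factor. Their rule stops no later than that of \cite{shah}, so their upper bound does not transfer to the latter.

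Our ingredients have classical origins. The tail estimate \eqref{eq:tail} is a weak form of the Chernoff--Hoeffding bound \cite{hoeffding}, and differentiating a probability in its Bernoulli parameter is the device behind the Margulis--Russo formula \cite{russo}. Confidence radii that depend only on the empirical mean, and are then bounded in terms of the true mean, are familiar in the bandit literature; see, e.g., \cite{bdks}.

The closest work is \cite{shah} itself, which contains the only earlier proof we know of \eqref{eq:old} for this algorithm. From it we take the algorithms, the union bound over labels and times, and the aim of making each radius smaller than a quarter of the gap. Our contribution is the shorter route to validity and narrowness.

\section{Problem formulation}
Let $k\ge2$ and $\delta\in(0,1)$. Let $X_1,X_2,\dots$ be i.i.d.\ labels from a distribution $\mathcal P=(p_1,\dots,p_k)$. For the analysis we number the labels so that $p_1>p_2\ge\dots\ge p_k$. The two query models of \cite{shah} are as follows.
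\begin{enumerate}
\item \textbf{QM1.} The $t$-th query reveals $X_t$. The learner outputs a label.
\item \textbf{QM2.} A query $(s,t)$ reveals only whether $X_s=X_t$. The learner names a label by pointing to samples that carry it.
\end{enumerate}
An algorithm is a \emph{$\delta$-true mode estimator} if, for every distribution with a unique mode, it stops and names the mode with probability at least $1-\delta$. We write $Q$ for the number of queries it makes. Logarithms are natural. For $p_i>p_j$, put
\[
H_{ij}=\frac{p_i}{(p_i-p_j)^2},\qquad
T_{ij}=180\,H_{ij}\log\left(180\sqrt{k/\delta}\;H_{ij}\right).
\]
Note that $H_{ij}\ge 1/(p_i-p_j)\ge1$ and $T_{12}\ge T_{13}\ge\dots\ge T_{1k}$.

\section{Mode estimation with QM1}
\subsection{Algorithm}
Let $\hat p_i^t$ be the frequency of label $i$ among $X_1,\dots,X_t$. For $t\ge2$ and $x\in[0,1]$, define
\begin{equation}\label{eq:beta}
\eps_t=\frac{\log(4kt^2/\delta)}{t-1},\qquad
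\beta_t(x)=\sqrt{2\eps_t\,x(1-x)}+\frac73\,\eps_t ,
\end{equation}
and let $L_t(x)=x-\beta_t(x)$ and $U_t(x)=x+\beta_t(x)$. We say that $x$ \emph{beats} $y$ at time $t$ if $L_t(x)>U_t(y)$.

\begin{quote}
\textbf{Algorithm 1} \cite{shah}. Query $X_1,X_2,\dots$ in turn. Stop at the first $t\ge2$ at which some $\hat p_i^t$ beats $\hat p_j^t$ for every $j\ne i$, and output $i$.
\end{quote}

In \cite{shah} the first term of the radius is written $\sqrt{2V\log(4kt^2/\delta)/t}$, where $V$ is the unbiased sample variance of the indicators of label $i$. Since $V=\frac{t}{t-1}\hat p_i^t(1-\hat p_i^t)$, their radius is exactly $\beta_t(\hat p_i^t)$.

\subsection{Analysis}\label{sec:analysis}
\begin{lemma}\label{lem:valid}
Let $t\ge2$ and $N\sim\mathrm{Bin}(t,p)$. With probability at least $1-\delta/(2kt^2)$, we have $|x-p|\le\beta_t(x)$ for $x=N/t$ and for every multiple $x$ of $1/t$ between $p$ and $N/t$.
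\end{lemma}

\begin{proof}
Since $\beta_t(1-x)=\beta_t(x)$, it suffices by symmetry to show that a failure with $x>p$ has probability at most $\delta/(4kt^2)$. Let $x\le1$ be the least multiple of $1/t$ with $d:=x-p>\beta_t(x)$. If there is none, or if $p=0$, there is nothing to prove. Otherwise the probability in question is $f(p)$, where
\[
f(q)=\sum_{n\ge tx}\binom tn q^n(1-q)^{t-n}.
\]
For $p<q<x$, differentiation multiplies the $n$-th term by
\[
\frac{n-tq}{q(1-q)}\ge\frac{t(x-q)}{x(1-p)},
\]
so the right side is a lower bound on $(\log f)'(q)$. Integrating from $p$ to $x$ and using $f(x)\le1$ gives
\begin{equation}\label{eq:tail}
f(p)\le\exp\left(-\frac{t\,d^2}{2x(1-p)}\right).
\end{equation}
Both $d$ and $d-2\eps_t$ exceed $\sqrt{2\eps_tx(1-x)}$. Multiplying these two inequalities,
\[
d^2\ge2\eps_t\bigl(x(1-x)+d\bigr)\ge2\eps_t\,x(1-x+d)=2\eps_t\,x(1-p).
\]
Hence $f(p)\le e^{-t\eps_t}\le\delta/(4kt^2)$.
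\end{proof}

Let $G_t$ be the event that the conclusion of Lemma~\ref{lem:valid} holds for all $k$ label counts at time $t$, and let $G=\bigcap_{t\ge2}G_t$. By the union bound,
\begin{equation}\label{eq:G}
\mathbb P(G_t^c)\le\frac{\delta}{2t^2},\qquad
\mathbb P(G^c)\le\sum_{t\ge2}\frac{\delta}{2t^2}\le\delta .
\end{equation}

\begin{theorem}\label{thm:correct}
On $G$, Algorithm~1 can output no label other than $1$.
\end{theorem}
\begin{proof}
For $j\ne1$ and $t\ge2$ we have $L_t(\hat p_j^t)\le p_j<p_1\le U_t(\hat p_1^t)$, so $\hat p_j^t$ does not beat $\hat p_1^t$.
\end{proof}

\subsection{Query Complexity Upper bound}\label{sec:upper}
The time $T_{ij}$ is chosen so that
\begin{equation}\label{eq:time}
\eps_tH_{ij}\le\frac1{59}\qquad\text{for all }t\ge\lfloor T_{ij}\rfloor .
\end{equation}
Appendix~\ref{app} checks this by substitution. The next lemma is deterministic.

\begin{lemma}\label{lem:sep}
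Let $p_i>p_j$, $t\ge\lfloor T_{ij}\rfloor$ and $x,y\in[0,1]$. If $L_t(x)\le p_i\le U_t(x)$ and $L_t(y)\le p_j$, then $x$ beats $y$ at time $t$.
\end{lemma}

\begin{proof}
Put $\Delta=p_i-p_j$. Let $z$ be either $x$ or $y$, and let $b=\beta_t(z)$. By hypothesis $z\le p_i+b$, so \eqref{eq:beta} gives
\[
\bigl(b-\tfrac73\eps_t\bigr)^2\le2\eps_t(p_i+b),
\qquad\text{and hence}\qquad
b^2\le2\eps_tp_i+\tfrac{20}{3}\eps_tb .
\]
If $b\ge\Delta/4$, then dividing by $b^2$ yields $1\le(32+\frac{80}3)\eps_tH_{ij}<59\,\eps_tH_{ij}$, contrary to \eqref{eq:time}. So both intervals have length less than $\Delta/2$, and
\[
L_t(x)>p_i-\Delta/2=p_j+\Delta/2>U_t(y).\qedhere
\]
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Algorithm~1 is a $\delta$-true mode estimator. With probability at least $1-\delta$, it outputs the mode and satisfies
\[
Q\le T_{12}=180\,\frac{p_1}{(p_1-p_2)^2}\,
\log\left(180\sqrt{\frac k\delta}\,\frac{p_1}{(p_1-p_2)^2}\right).
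\]
Moreover, $\mathbb E[Q]\le T_{12}+\delta$.
\end{theorem}

\begin{proof}
Let $t\ge\lfloor T_{12}\rfloor$. On $G_t$, Lemma~\ref{lem:sep} shows that $\hat p_1^t$ beats every other $\hat p_j^t$, so $Q\le t$. In particular $Q\le T_{12}$ on $G$, where the output is $1$ by Theorem~\ref{thm:correct}. Finally, by \eqref{eq:G},
\[
\mathbb E[Q]=\sum_{t\ge0}\mathbb P(Q>t)\le T_{12}+\sum_{t\ge2}\mathbb P(G_t^c)\le T_{12}+\delta.\qedhere
\]
\end{proof}

\subsection{Query Complexity Lower bound}
The bound on $\mathbb E[Q]$ can be compared directly with the lower bound of \cite{shah}, which it matches up to the argument of the logarithm and a constant. We recall that bound and its standard proof for completeness; nothing in this subsection is new.

\begin{theorem}
Every $\delta$-true mode estimator under QM1 satisfies $\mathbb E[Q]\ge H_{12}\log\frac1{2.4\delta}$.
\end{theorem}

\begin{proof}
We may assume that $\delta<1/2$ and $\mathbb E[Q]<\infty$. Form $\mathcal P'$ by moving mass $h$ from label $1$ to label $2$, where $(p_1-p_2)/2<h<p_1$. Its unique mode is $2$. The output $1$ therefore has probability at least $1-\delta$ under $\mathcal P$ and at most $\delta$ under $\mathcal P'$. By Wald's identity, the relative entropy between the two laws of the observed sequence is $\mathbb E[Q]\,D(\mathcal P\|\mathcal P')$. Relative entropy cannot increase on passing to the output, so
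\[
\mathbb E[Q]\,D(\mathcal P\|\mathcal P')\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\log\frac1{2.4\delta},
\]
where the last step is a numerical inequality from \cite[Remark 2]{kcg}. Since $\log z\le z-1$,
\[
D(\mathcal P\|\mathcal P')\le\frac{p_1h}{p_1-h}-\frac{p_2h}{p_2+h}.
\]
As $h\downarrow(p_1-p_2)/2$, the right side tends to $(p_1-p_2)^2/(p_1+p_2)\le1/H_{12}$.
\end{proof}

\section{Mode estimation with QM2}
\subsection{Algorithm}
With pairwise queries, samples found to be equal are collected in bins. At time $t$, a bin with $n$ members has frequency $n/t$, and one bin beats another if its frequency does.

\begin{quote}
\textbf{Algorithm 2} \cite{shah}. In round $t=1,2,\dots$, compare $X_t$ with one member of each live bin until a match is found. Put it in the matching bin, or in a new live bin if there is none. If $t\ge2$, do the following. If some live bin beats all other live bins and the empty bin, stop and output it. Otherwise discard every live bin that is beaten by another.
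\end{quote}

This description adopts two conventions that the pseudocode in \cite{shah} does not state. First, a discarded bin never returns, although its label may later open a new bin. Second, the winner must beat the empty bin, which stands for the labels not yet seen. Without this, a lone first bin would win by default. By construction, each label has at most one live bin at any time.

\subsection{Analysis}
\begin{theorem}\label{thm:correct2}
On $G$, Algorithm~2 never discards a bin with label $1$ and never outputs a bin with another label.
\end{theorem}

\begin{proof}
A bin with label $j\ne1$ has some frequency $y\le\hat p_j^t$, and
\begin{equation}\label{eq:under}
L_t(y)\le p_j<p_1 .
\end{equation}
This is trivial if $y\le p_j$, and is part of the event $G_t$ otherwise. While the first bin with label $1$ is live, its frequency is exactly $\hat p_1^t$, and $U_t(\hat p_1^t)\ge p_1$. So no bin beats it. It is therefore never discarded, and no other bin is output once it exists. Before it exists we have $\hat p_1^t=0$, so $U_t(0)\ge p_1$ and no bin beats the empty bin.
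\end{proof}

\subsection{Query Complexity Upper bound}
The following is the bound of \cite[Theorem 5]{shah}, again with $180$ in place of $592/3$.

\begin{theorem}
Algorithm~2 is a $\delta$-true mode estimator. With probability at least $1-\delta$, it outputs the mode and satisfies
\[
Q\le T_{12}+\sum_{j=2}^{K}T_{1j},\qquad K=\min\{k,\lfloor T_{12}\rfloor\}.
\]
\end{theorem}

\begin{proof}
Work on $G$. Let $j\ne1$ and consider a round $t\ge\lfloor T_{1j}\rfloor$. By Lemma~\ref{lem:sep} and \eqref{eq:under}, $\hat p_1^t$ beats both $0$ and the frequency of any bin with label $j$. In particular $\hat p_1^t>0$, so by Theorem~\ref{thm:correct2} the mode has a live bin of frequency $\hat p_1^t$. Thus no bin with label $j$ survives into round $t+1$, and the algorithm outputs the mode by round $\lfloor T_{12}\rfloor$.

Charge each query to the label of the bin being tested. A label is charged at most once per round, so label $1$ is charged at most $T_{12}$ times and label $j\ne1$ at most $T_{1j}$ times. At most $K$ labels appear, and label $1$ is among them. The bound follows because $T_{1j}$ is nonincreasing in $j$.
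\end{proof}

\section{Discussion}
\subsection{Top-$m$ estimation}
Suppose only that $p_1\ge\dots\ge p_m>p_{m+1}\ge\dots\ge p_k$. Following \cite{shah}, modify Algorithm~1 to output a set of $m$ labels as soon as each of their frequencies beats every frequency outside the set.

\begin{theorem}
With probability at least $1-\delta$, this rule outputs $\{1,\dots,m\}$ after at most $\max_{i\le m<j}T_{ij}$ queries.
\end{theorem}
\begin{proof}
Work on $G$ and let $i\le m<j$. As in Theorem~\ref{thm:correct}, $\hat p_j^t$ never beats $\hat p_i^t$, so no other set is output. By Lemma~\ref{lem:sep}, $\hat p_i^t$ beats $\hat p_j^t$ for all $t\ge\lfloor T_{ij}\rfloor$.
\end{proof}

\subsection{Scope of the argument}
The simplification is possible because the observations are indicators, whose sample variance is a function of their sample mean. For general bounded observations, such as weighted votes, the variance is a separate quantity, and our argument does not replace the inequalities of \cite{mp}.

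\appendix
\section{Details for inequality \eqref{eq:time}}\label{app}
Write $H=H_{ij}$ and $u=180H\sqrt{k/\delta}$, so that $T:=T_{ij}=180H\log u$. Since $H\ge1$ and $u\ge180$, we have $2\log u\le\sqrt u$ and $3H\log u\ge2$. Therefore
\[
4kT^2/\delta=(2u\log u)^2\le u^3,\qquad T-2\ge177H\log u .
\]
Both terms of $\eps_t=\frac{\log(4k/\delta)}{t-1}+\frac{2\log t}{t-1}$ decrease in $t$. So for $t\ge\lfloor T\rfloor$,
\[
\eps_t\le\eps_{\lfloor T\rfloor}\le\frac{\log(4kT^2/\delta)}{T-2}\le\frac{3\log u}{177H\log u}=\frac1{59H}.
\]

\end{document}
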